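# Optimal Domain-Invariant Representations Are Minimax for Binary Classification under Nested Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Domain invariance is usually justified by worst-case robustness, yet the best invariant feature set need not be worst-case optimal. We show that, for binary labels, this gap can be closed by passing to randomized representations. We consider causal models in which the mechanisms of some features with observed parents change arbitrarily, and the other mechanisms satisfy mild regularity conditions. We assume that the inputs of the changing mechanisms are nested. This holds for every graph if interventions may use all causally earlier observed variables. Then one scalar score is calibrated in every domain, is at least as informative as any invariant representation in every domain, and yields a minimax classifier for every misclassification cost. If the domain does not affect the label, and under a related nestedness condition, we also find the best representation that is both invariant and domain-stable. Its risk is at most twice the minimax risk, and this factor is sharp. Nestedness is necessary for a general minimax guarantee in graphs where one unshifted feature depends on all other observed variables. With three or more classes and no latent variables, such a guarantee holds only in graphs where feature selection already provides it.

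## 1 INTRODUCTION

A classifier is rarely used only in the domains on which it was trained. Causal approaches to domain generalization therefore seek a representation of the features given which the label has the same distribution in all domains [Peters et al., 2016, Arjovsky et al., 2019]. For a predicted probability, this amounts to calibration in all domains [Wald et al., 2021]. The approach is supported by a minimax argument: if every feature can be intervened on, predicting from the direct causes minimizes the worst-case risk [Rojas-Carulla et al., 2018].

When only some mechanisms change, the argument is incomplete. The best invariant feature set is the stable blanket [Pfister et al., 2021], which Lingjærde et al. [2026] characterize as the optimal domain-invariant set. It omits the shifted children of the label and all their descendants. Kühne et al. [2026] give sufficient conditions for this set to be minimax, and show that it can fail because the omitted descendants carry useful information. Interventional predictors use these descendants [Subbaswamy et al., 2019, Liu et al., 2023], but need not be calibrated in the test domain. For general representations, Koyama and Yamaguchi [2020] obtain worst-case optimality under an additional condition on the domains. Kamath et al. [2021] show that different domains can even disagree on which invariant predictor is best. These results leave open when a best invariant representation exists, and whether invariance itself costs worst-case accuracy. The same questions arise for the domain stability constraint that Lingjærde et al. [2026] add to invariance.

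In this paper, we address these questions for unrestricted shifts of features with observed parents. First, for binary labels and nested shifts, we construct an optimal invariant representation and prove that it is minimax among all classifiers. It is randomized in general. We assume bounded densities that are continuous in the shifted features, but neither faithfulness nor a parametric form. Second, for labels unaffected by the domain and under a related nestedness condition, we determine the exact price of domain stability. Finally, we prove converse results for shifts that are not nested and for more than two classes.

The closest earlier construction is the equalized-odds post-processing of Hardt et al. [2016], which intersects the ROC regions of several groups. A single step of our recursion is this operation. Links between such constraints and robustness to a shifting nuisance variable were studied by Veitch et al. [2021], Puli et al. [2022] and Makar and D'Amour [2022]. We also use the comparison of experiments [Blackwell, 1953], which gives a lattice for two states but not for more [Bertschinger and Rauh, 2014]. That distinction also appears in robust information aggregation [de Oliveira et al., 2021]. Our concave envelopes are those of games with incomplete information [Ponssard and Zamir, 1973, Aumann and Maschler, 1995].

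## 2 PROBLEM STATEMENT

We predict a label $Y$ from features $X=(X_1,\dots,X_p)$. Unless stated otherwise, $Y\in\{0,1\}$. Each domain $\eta$ gives a joint law $P_\eta$.

A classifier is a measurable function $\phi$, where $\phi(x)\in[0,1]$ is the probability of predicting 1. For a cost $\tau\in[0,1]$, its risk and the minimax risk are

$$R_\eta(\phi;\tau)=E_\eta\big[\tau(1-Y)\phi(X)+(1-\tau)Y(1-\phi(X))\big],$$

$$R^*(\tau)=\inf_\phi\sup_\eta R_\eta(\phi;\tau).$$

The *error* of $\phi$ is its misclassification probability, $2R_\eta(\phi;1/2)$.

### 2.1 AN OPTIMAL DOMAIN-INVARIANT REPRESENTATION

A *representation* is a variable $U=h(X,\omega)$, where $\omega$ is an independent random seed. It is *invariant* if one function $\pi$ satisfies $P_\eta(Y=1\mid U)=\pi(U)$ in every domain. It is *stable* if its law is the same in every domain. These are the two constraints of Lingjærde et al. [2026], applied to general representations.

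**Definition 1** (Optimal domain-invariant representation)**.** *Let $U^*$ and $U$ be invariant, with posteriors $\pi^*$ and $\pi$. We say that $U^*$ dominates $U$ if*

$$E_\eta\, g(\pi^*(U^*))\le E_\eta\, g(\pi(U))$$

*for every domain $\eta$ and every continuous concave $g$ on $[0,1]$. We call $U^*$ optimal if it dominates every invariant representation.*

Taking $g$ to be the entropy shows that an optimal representation minimizes $H(Y\mid U)$ among invariant representations, under any mixture of domains. It is unique in the sense that the joint law of its posterior and the label is determined in every domain.

**Example 1.** Let $Y$ be a fair bit, and let the bit $X_1$ have an arbitrary, domain-specific law given $Y$. Let $X_2$ copy $X_1$ with probability $\epsilon\in(0,1)$, and copy $Y$ otherwise. The stable blanket is empty and has error $1/2$. The interventional rule based on $p(y\mid x_2,\mathrm{do}(x_1))$ predicts $X_2$ and has worst-case error $\epsilon$.

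Now let $U$ equal $X_2$, but flip it with probability $\epsilon/(1+\epsilon)$ when $X_2=X_1$. Then

$$P(U\ne Y\mid Y,X_1)=\frac{\epsilon}{1+\epsilon}$$

for all values of $(Y,X_1)$, so $U$ is invariant. It is also minimax. Indeed, in the domain with $P(X_1=Y\mid Y)=\epsilon/(1+\epsilon)$, the labels are equally likely at both points with $x_1=x_2$, and the Bayes error is $\epsilon/(1+\epsilon)$.

### 2.2 THE CAUSAL SETTING

**Assumption 1.** *A directed acyclic graph $G$ contains $Y$, the features, any number of latent variables, and a root $Z$ representing the domain. The variables other than $Z$ take values in Borel subsets of Euclidean spaces.*

1. *The children of $Z$, called shifted, are features without latent parents. A domain is an arbitrary choice of Markov kernels $\eta_j(dx_j\mid \mathrm{pa}_j)$ for $j\in\mathrm{Ch}_Z$.*
2. *Every other variable is unshifted. It has a fixed, bounded conditional density given its parents, with respect to a σ-finite reference measure. This density is continuous in its shifted arguments.*

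We omit $Z$ from parent sets. The density conditions hold automatically on finite state spaces.

Let $Q(x,y)$ be the product of the unshifted densities, integrated over the latent variables. Then

$$P_\eta(dx,y)=Q(x,y)\prod_{j\in\mathrm{Ch}_Z}\eta_j(dx_j\mid \mathrm{pa}_j)\prod_{j\notin\mathrm{Ch}_Z}dx_j. \tag{1}$$

A shifted feature is *aware* if it is a child of $Y$, and *blind* otherwise. The *evidence nodes* are $Y$, the latent variables, and the unshifted children of these. A shifted feature is *active* if it is an ancestor of an evidence node. For a shifted feature $j$, let $S_j$ be its set of unshifted parents. Thus $Y\in S_j$ exactly when $j$ is aware.

**Definition 2** (Nested shifts)**.** *$G$ is nested if any two active shifted features $i,j$, at least one of which is aware, satisfy the following:*

1. *$S_i\subseteq S_j$ or $S_j\subseteq S_i$;*
2. *$S_i\subseteq S_j$ if $i$ is an ancestor of $j$.*

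This is a form of perfect recall, in the game-theoretic sense, for an adversary who chooses the domain. It holds if no aware feature is active, or if all active shifted features have the same unshifted parents. In particular, it holds for a single shifted feature. It also holds in any causal model once interventions may use all observed variables that are earlier in a fixed causal order.

**Theorem 1** (Optimality and minimaxity)**.** *Let $Y$ be binary, let Assumption 1 hold, and let $G$ be nested. There is a randomized score $\xi\in[0,1]$, determined by $G$ and $Q$, such that:*

1. *$P_\eta(Y=1\mid\xi)=\xi$ in every domain;*
2. *$\xi$ is an optimal domain-invariant representation;*
3. *for every $\tau$, the rule $1\{\xi>\tau\}$ has worst-case risk $R^*(\tau)$.*

*Proof.* Section 3.1 constructs the score, and Section A.2 verifies the three properties. □

The same score serves every cost, and it competes with all classifiers, invariant or not. The construction is also useful in graphs that are not nested.

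**Corollary 1** (Arbitrary graphs)**.** *Let $Y$ be binary and let Assumption 1 hold. Let $F$ consist of the aware features and their descendants. Take a topological order with $F$ last. Form $\bar G$ by giving each shifted feature in $F$ all earlier observed variables as parents.*

*The score of $\bar G$ is invariant for $G$ and is minimax over the domains of $\bar G$. It dominates the vector of all features outside $F$, which contains the stable blanket when there are no latent variables.*

*Proof.* See Section A.3. □

**Remark 1 - Trees and Forests** In Example 1, every deterministic invariant representation is uninformative. By Lemma 1 in Section A.1, the law of its posterior given $(Y,X_1)=(y,a)$ does not depend on $a$. For $a=y$ this law is a point mass, which forces the posterior to be constant on all four feature values. Hence no forest of individually invariant trees has error below $1/2$, although the minimax error tends to zero with $\epsilon$. The optimal $U$ is the output of one of two non-invariant trees, drawn at random.

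**Remark 2 - Latent Confounding** Theorem 1 permits arbitrary latent confounding among the label and the unshifted features. It does not cover a shifted feature with a latent parent.

## 3 THE INVARIANT SCORE

### 3.1 POPULATION-LEVEL CONSTRUCTION

Delete all features that are neither evidence nodes nor ancestors of one. Order the remaining aware features $j_1,\dots,j_m$ so that $S_{j_1}\subseteq\dots\subseteq S_{j_m}$, breaking ties topologically. Arrange the remaining features as

$$W_0,\ A_1,\ W_1,\ \dots,\ A_m,\ W_m,$$

where:

- $A_t=X_{j_t}$;
- $W_0$ contains the blind features and $S_{j_1}\setminus\{Y\}$;
- $W_t=S_{j_{t+1}}\setminus S_{j_t}$ for $1\le t<m$;
- $W_m$ contains the rest.

If $m=0$, all remaining features belong to $W_0$.

Write $h_t=(w_0,a_1,\dots,a_t,w_t)$. Let $Q_m=Q$, computed after the deletion, and let $Q_t$ be its integral over $w_{t+1},\dots,w_m$. Section A.2 shows that $Q_t$ depends only on $(h_t,y)$.

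Define functions of the cost by the backward recursion

$$\begin{aligned}
r_m(x;\tau)&=\min\{\tau Q(x,0),\,(1-\tau)Q(x,1)\},\\
\bar r_t(h_{t-1},a;\tau)&=\int r_t(h_{t-1},a,w;\tau)\,dw,\\
r_{t-1}(h_{t-1};\cdot)&=\operatorname{cav}\ \sup_a \bar r_t(h_{t-1},a;\cdot),
\end{aligned}\tag{2}$$

where cav denotes the least concave majorant on $[0,1]$.

Put $\kappa_1(u)=u$, $\kappa_0(u)=1-u$ and $g_\tau(u)=\min\{\tau(1-u),(1-\tau)u\}$. By Lemma 2 in Section A.1, there is a unique measure $\nu_t(h_t,\cdot)$ on $[0,1]$ with

$$\int\kappa_y\,d\nu_t=Q_t(h_t,y),\qquad \int g_\tau\,d\nu_t=r_t(h_t;\tau).$$

Let $\bar\nu_t(h,a,\cdot)=\int\nu_t(h,a,w,\cdot)\,dw$. The same lemma gives Markov kernels $K_t$ such that, for $y=0,1$ and Borel sets $B$,

$$\int\kappa_y(u)\,K_t(h,a,u;B)\,\bar\nu_t(h,a,du)=\int_B\kappa_y(u)\,\nu_{t-1}(h,du). \tag{3}$$

The right-hand side does not involve $a$. Thus $K_t$ erases the effect of the $t$-th aware feature in both classes at once.

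To score an observation $x$, start from the interventional posterior and apply the kernels in turn:

$$\xi_m=\frac{Q(x,1)}{Q(x,0)+Q(x,1)},\qquad \xi_{t-1}\sim K_t(h_{t-1},a_t,\xi_t;\cdot),\qquad \xi=\xi_0,$$

with $0/0=0$. For a fixed cost, a continuous feature can replace the random seed.

**Corollary 2** (Deterministic version)**.** *In the setting of Theorem 1, suppose that some unshifted feature is a child of $Y$, has a Lebesgue density on $\mathbb R$, and is not a parent of a shifted feature. For each $\tau$ there is a deterministic minimax classifier $\phi$ such that $(W_0,\phi(X))$ is invariant.*

*Proof.* See Section A.3. □

### 3.2 SAMPLE-LEVEL CONSTRUCTION

Given $G$, the score requires only the unshifted mechanisms. Without latent variables, these can be estimated from the pooled training domains, or from a single domain that covers all parent configurations.

**Corollary 3** (Estimated mechanisms)**.** *In the setting of Theorem 1, let all variables be observed and finite. Compute $\hat\xi$ from estimates $\hat p_v$ of the unshifted mechanisms, and put*

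$$\delta=\sum_v\max_{\mathrm{pa}_v}\mathrm{TV}\big(\hat p_v(\cdot\mid \mathrm{pa}_v),\,p_v(\cdot\mid \mathrm{pa}_v)\big).$$

*In every domain, the law of $(\hat\xi,Y)$ is within total variation $\delta$ of a calibrated law. For every $\tau$, the worst-case risk of $1\{\hat\xi>\tau\}$ is at most $R^*(\tau)+2\delta$.*

*Proof.* See Section A.3. □

For a fixed model, relative frequencies with at least $n$ observations per parent configuration give $\delta=O_P(n^{-1/2})$.

## 4 THE PRICE OF DOMAIN STABILITY

A representation is both invariant and stable exactly when the law of $(U,Y)$ is the same in all domains. This requires a fixed label distribution, so we assume that $Z$ is not an ancestor of $Y$. Let $G^+$ be obtained from $G$ by making every shifted feature a child of $Y$.

**Theorem 2** (Invariance together with stability)**.** *Let $Y$ be binary, let Assumption 1 hold, let $Z$ not be an ancestor of $Y$, and let $G^+$ be nested. The score of $G^+$ is invariant and stable for $G$, and it dominates every representation with these two properties. In every domain, thresholding it at $\tau$ has risk*

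$$R^*_{G^+}(\tau)\le 2R^*_G(\tau).$$

*The constant 2 cannot be reduced.*

*Proof.* See Section A.4. □

In this setting, adding stability is the same as protecting against shifts that may also depend on the label. If all shifted features are already children of $Y$, it has no cost.

## 5 WHEN INVARIANCE IS NOT MINIMAX

Say that *invariance is free on $G$ for $k$ classes* if, for all finite state spaces with $k$ labels and all unshifted mechanisms, some classifier based on an invariant representation attains the minimax error. For $k>2$, invariance refers to the whole posterior vector.

### 5.1 SHIFTS THAT ARE NOT NESTED

**Theorem 3** (Necessity of nestedness)**.** *Let $G$ be as in Assumption 1, and suppose that some unshifted feature has all other observed variables as parents. Invariance is free on $G$ for two classes if and only if $G$ is nested. Otherwise, there is a finite model in which every classifier based on an invariant representation has worst-case error at least $1/24$ above the minimax error.*

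*Proof.* See Section A.5. □

The obstruction is that an invariant posterior cannot respond to certain differences between domains, and hence to any linear combination of them. Without nestedness, such combinations can produce distributions that are harder than every mixture of real domains. In one case, the gap is exactly that between the Bell inequality of Clauser et al. [1969] and the box of Popescu and Rohrlich [1994].

### 5.2 MORE THAN TWO CLASSES

**Theorem 4** (Three or more classes)**.** *Let $G$ be as in Assumption 1, without latent variables, and let $k\ge3$. Invariance is free on $G$ for $k$ classes if and only if no aware feature is active. In that case, an invariant feature set is minimax. Otherwise, for every $\epsilon>0$ there is a finite model with minimax error at most $\epsilon$, in which every classifier based on an invariant representation has worst-case error at least $1/2$.*

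*Proof.* See Section A.6. □

## 6 CONCLUSION

For binary labels and nested shifts, a best invariant representation exists and is minimax. The worst-case loss of invariant feature sets is then due to the restriction to feature sets. With more classes, or with shifts that are not nested, invariance itself can be the cause.

We have not classified the non-nested graphs outside Theorem 3 for binary labels. Our minimax statements concern misclassification costs and unrestricted shifts, and we make no such claim for log loss. The construction takes the graph as given, and its direct implementation is exponential in the number of features. Learning the score efficiently from a few domains with an unknown graph is not addressed here.

# Supplementary Material

## A PROOFS AND DERIVATIONS

### A.1 TWO LEMMAS

**Lemma 1.** *Let $Y$ have any finite number of classes, and let $\Pi$ be the posterior vector of an invariant representation. If the laws of $(X,Y)$ in two domains agree on $\{Y\neq y\}$ for some $y$, then $(\Pi,Y)$ has the same law in both. Consequently, this law does not depend on the mechanisms of the aware features.*

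*Proof.* Let $\mu$ be the law of $\Pi$ in a domain. Invariance gives $P(\Pi\in d\pi,Y=y')=\pi_{y'}\mu(d\pi)$ for every $y'$. The measure $(1-\pi_y)\mu(d\pi)$ is therefore common to the two domains. It determines $\mu$ except at the single point where $\pi_y=1$, and normalization determines the mass there. For the last statement, use (1) and change the aware mechanisms one class at a time. □

We use the theorem of Strassen [1965] in the measurable form of Leskelä and Vihola [2017]. It states the following. Let $\nu_\theta,\bar\nu_\theta$ be probability kernels to $[0,1]$, with $\int f\,d\nu_\theta\le\int f\,d\bar\nu_\theta$ for all $\theta$ and all continuous convex $f$. Then there is a probability kernel in $\theta$ that couples $u'\sim\nu_\theta$ and $u\sim\bar\nu_\theta$ with $E[u\mid u']=u'$.

**Lemma 2.** *Let $q_0,q_1\ge0$, and let $\bar r,r$ be concave functions on $[0,1]$ with*

$$0\le\bar r(\tau)\le r(\tau)\le\min\{\tau q_0,(1-\tau)q_1\}.$$

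*There is a unique measure $\nu$ on $[0,1]$ with $\int\kappa_y\,d\nu=q_y$ for $y=0,1$ and $\int g_\tau\,d\nu=r(\tau)$ for all $\tau$. If $\bar\nu$ is the corresponding measure for $\bar r$, there is a Markov kernel $K$ with*

$$\int\kappa_y(u)K(u;B)\,\bar\nu(du)=\int_B\kappa_y\,d\nu,\qquad y=0,1.$$

*If the data depend measurably on a parameter, then $\nu$ and $K$ can be chosen to do so.*

*Proof.* The function $r$ vanishes at both endpoints, and its right derivative $r'$ is nonincreasing with values in $[-q_1,q_0]$. Give $\nu$ total mass $q_0+q_1$, and put $\nu([0,\tau])=q_0-r'(\tau)$ for $\tau<1$. Then

$$\int\min(\tau,u)\,\nu(du)=\int_0^\tau\big(q_1+r'(v)\big)\,dv=\tau q_1+r(\tau).$$

Taking $\tau=1$ gives $\int u\,d\nu=q_1$. Since $g_\tau(u)=\min(\tau,u)-\tau u$, the required identities follow. Conversely, those identities imply the displayed value of $\int\min(\tau,u)\,d\nu$, whose derivative determines $\nu$. The construction is measurable in a parameter.

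The measures $\nu$ and $\bar\nu$ have the same mass and first moment. Every continuous concave function is a uniform limit of affine functions plus nonnegative combinations of the $g_\tau$. Hence $\bar r\le r$ implies that $\nu$ precedes $\bar\nu$ in the convex order.

If the mass is zero, any $K$ works. Otherwise, normalize, take the martingale coupling above, and let $K$ be the conditional law of $u'$ given $u$. On Borel spaces this conditional law can be chosen jointly measurable in the parameter. The claim is then $E[\kappa_y(u)1_B(u')]=E[\kappa_y(u')1_B(u')]$, which holds because $\kappa_y$ is affine. □

### A.2 PROOF FOR THEOREM 1

**Deletion.** Let $N$ be the set of features deleted in Section 3.1. It is closed under taking descendants, so its mechanisms do not affect the law of the other variables. Its unshifted members have only features as parents.

Set the aware features in $N$ to constants, and fix any mechanisms for its blind features. Then $X_N$ is generated from the other features by a fixed kernel that does not involve $Y$. Absorbing this kernel into the seed turns any classifier into a classifier for the reduced model, and any invariant representation into an invariant one. By Lemma 1, setting aware features to constants does not change the joint law of an invariant posterior and $Y$. It therefore suffices to prove all three statements in the reduced model, where every shifted feature is active.

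**Factorization.** Suppose $m\ge1$. If $i$ is blind and $j$ is aware, then $Y\in S_j\setminus S_i$. Nestedness gives $S_i\subseteq S_j$, and shows that $i$ is not a descendant of $j$. Hence all parents of blind features lie in $W_0$. Nestedness also makes the order $j_1,\dots,j_m$ compatible with ancestry, so the parents of $A_t$ are among the coordinates of $(h_{t-1},y)$.

By Tonelli's theorem, (1) becomes

$$P_\eta(dx,y)=Q(x,y)\,\beta_\eta(dw_0)\prod_{t=1}^m\eta_{j_t}(da_t\mid h_{t-1},y)\,dw_t. \tag{4}$$

Here $\beta_\eta$ is the reference measure on the unshifted part of $W_0$, composed with the blind mechanisms. It depends on neither $y$ nor the aware mechanisms. Formula (4) also holds for $m=0$.

For $t<m$, the function $Q_t$ is the marginal density of $S_{j_{t+1}}$ when the shifted features are held fixed. The factors of unshifted variables that are neither in this set nor ancestors of it integrate to one. The shifted arguments of the other factors are proper ancestors of $j_{t+1}$, so they occur in $h_t$. Thus $Q_t$ depends only on $(h_t,y)$, and

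$$\int Q_t(h,a,w,y)\,dw=Q_{t-1}(h,y)\quad\text{for every }a. \tag{5}$$

Each $Q_t$ is bounded. To see this, bound the factors of the retained variables by constants, and integrate the others in reverse topological order.

**The recursion is well defined.** By (5) and backward induction, $r_t(h;\cdot)$ is concave with

$$0\le r_t(h;\tau)\le\min\{\tau Q_t(h,0),(1-\tau)Q_t(h,1)\}.$$

Likewise $\bar r_t(h,a;\cdot)$ is concave, and it is at most $r_{t-1}(h;\cdot)$. All these functions are uniformly Lipschitz in $\tau$.

They are also lower semicontinuous in the shifted coordinates. This holds for $Q$ by Fatou's lemma. It is preserved by finite minima, by integration of nonnegative functions, and by suprema, including the supremum over chords that defines cav.

The supremum over $a$ in (2) can therefore be restricted to a countable dense set $D_t$. The chords can be restricted to rational endpoints. Measurability follows in the same induction, and Lemma 2 gives $\nu_t$ and $K_t$. By uniqueness, $\bar\nu_t$ is the measure associated with $\bar r_t$, and $\nu_m(x,\cdot)$ is a point mass of weight $Q(x,0)+Q(x,1)$ at $\xi_m$.

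**Invariance.** Fix a domain, and define

$$M_t(h_t,y;B)=\int\Pr(\xi_t\in B\mid x)\,Q(x,y)\prod_{l>t}\eta_{j_l}(da_l\mid h_{l-1},y)\,dw_l.$$

We claim that $M_t(h_t,y;du)=\kappa_y(u)\,\nu_t(h_t,du)$. This is immediate for $t=m$. Suppose it holds for $t$. Since $K_t$ does not involve $w_t$, equation (3) gives

$$\begin{aligned}
M_{t-1}(h,y;B)&=\int\eta_{j_t}(da\mid h,y)\int\kappa_y(u)K_t(h,a,u;B)\,\bar\nu_t(h,a,du)\\
&=\int_B\kappa_y(u)\,\nu_{t-1}(h,du).
\end{aligned}$$

This proves the claim. By (4),

$$P_\eta(W_0\in dw_0,\ \xi\in du,\ Y=y)=\kappa_y(u)\,\nu_0(w_0,du)\,\beta_\eta(dw_0). \tag{6}$$

Statement 1 follows. Moreover, $\phi^*_\tau(x)=\Pr(\xi>\tau\mid x)$ has risk

$$R_\eta(\phi^*_\tau;\tau)=\int r_0(w_0;\tau)\,\beta_\eta(dw_0). \tag{7}$$

**A lower bound for every classifier.** Let the blind mechanisms of $\eta$ be deterministic. We show that every classifier $\phi$ satisfies

$$\sup_{\eta'}R_{\eta'}(\phi;\tau)\ge R_\eta(\phi^*_\tau;\tau), \tag{8}$$

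where $\eta'$ ranges over the domains with the same blind mechanisms as $\eta$.

Put $L_m(x,0)=Q(x,0)\phi(x)$ and $L_m(x,1)=Q(x,1)(1-\phi(x))$, and let

$$L_{t-1}(h,y)=\sup_{a\in D_t}\int L_t(h,a,w,y)\,dw.$$

Then, simultaneously for all $\tau$,

$$r_t(h;\tau)\le\tau L_t(h,0)+(1-\tau)L_t(h,1). \tag{9}$$

For $t=m$, this says that a minimum is at most a convex combination. Integration and the supremum over $a$ preserve the inequality. So does cav, because the right-hand side is affine in $\tau$.

Define $L_t^{(n)}$ in the same way, using only the first $n$ points of each $D_t$. By monotone convergence, $L_t^{(n)}\uparrow L_t$. For fixed $n$, let $f_t(h_{t-1},y)$ be the first maximizing point at step $t$. This is a measurable function.

Substitute the blind mechanisms and $f_1,\dots,f_{t-1}$ for the shifted arguments of $f_t$. The result depends only on the unshifted coordinates of $(h_{t-1},y)$, which are exactly $S_{j_t}$. It is therefore an admissible mechanism for $j_t$. By (4), the risk of $\phi$ in the resulting domain is

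$$\int\big[\tau L_0^{(n)}(w_0,0)+(1-\tau)L_0^{(n)}(w_0,1)\big]\,\beta_\eta(dw_0).$$

Letting $n\to\infty$ and using (9) and (7) proves (8).

**Minimaxity.** Every Markov kernel can be realized as a function of its inputs and an independent uniform variable. Conditioning on these variables for the blind features writes any domain as an average of domains with deterministic blind mechanisms. Risk is linear in the law, so the worst-case risk of $\phi^*_\tau$ is its supremum over such domains. By (8), no classifier has a smaller worst-case risk. This is statement 3.

**Optimality.** Let $U$ be invariant, and put $\phi_\tau(x)=\Pr(\pi(U)>\tau\mid x)$. Its risk in any domain is $E_\eta g_\tau(\pi(U))$. By Lemma 1, this risk does not depend on the aware mechanisms. Hence (8) gives

$$E_\eta g_\tau(\pi(U))\ge E_\eta g_\tau(\xi)$$

for deterministic blind mechanisms, and by averaging for all domains. Both $\pi(U)$ and $\xi$ have mean $P_\eta(Y=1)$. As in Lemma 2, the inequality extends to every continuous concave function. This is statement 2. □

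### A.3 PROOFS FOR THE COROLLARIES

**Corollary 1.** The aware features of $\bar G$ are the shifted features in $F$. They follow all blind features in the chosen order, and each has all earlier observed variables as parents. Hence $\bar G$ is nested, and Theorem 1 applies. Every domain of $G$ is a domain of $\bar G$.

The variables outside $F$ form an ancestral set whose shifted members are blind. In formula (1) for this set, the shifted mechanisms do not involve $y$, so they cancel from the posterior. The features outside $F$ are therefore invariant for $\bar G$, and the score dominates them. □

**Corollary 2.** If $m=0$, the score is deterministic and $W_0$ is invariant. Otherwise the given feature, with value $v$, belongs to $W_m$. Fix all other coordinates, and consider the finite atomless measure $\mu(dv)=(Q(x,0)+Q(x,1))\,dv$.

Order the points $v$ by $\xi_m$, breaking ties by $v$. Let $C(v)$ be the $\mu$-mass of the points preceding $v$. Then $C$ maps $\mu$ to Lebesgue measure on $[0,\mu(\mathbb R)]$. Put $\ell=\int\phi^*_\tau\,d\mu$ and $E_b=\{b<C\le b+\ell\}$ for $0\le b\le\mu(\mathbb R)-\ell$.

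The function $b\mapsto\int_{E_b}\xi_m\,d\mu$ is continuous and nondecreasing. By the Neyman–Pearson lemma, its endpoint values enclose $\int\phi^*_\tau\xi_m\,d\mu$. Take the least $b$ that gives equality, and let $\phi=1_{E_b}$. This choice is measurable in the other coordinates.

Now $\phi$ and $\phi^*_\tau$ have the same integral against $Q(x,y)\,dv$ for both $y$. No shifted mechanism involves $v$. By (4), $(W_0,\phi(X),Y)$ and $(W_0,1\{\xi>\tau\},Y)$ therefore have the same law in every domain. Thus $\phi$ is minimax, and (6) gives invariance. □

**Corollary 3.** Fix a domain. Couple the true and estimated models in topological order, using a maximal coupling at each node while all earlier values agree. They disagree with probability at most $\delta$. The score $\hat\xi$ is calibrated in the estimated model, which gives the first claim.

Losses lie in $[0,1]$, so the worst-case risks of any classifier in the two models differ by at most $\delta$. The rule $1\{\hat\xi>\tau\}$ is minimax in the estimated model, which gives the second claim. □

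### A.4 PROOF FOR THEOREM 2

The graph $G^+$ is acyclic because no shifted feature is an ancestor of $Y$. It has no blind features. By (6), its score and $Y$ have the same joint law in all its domains, which include those of $G$. The risk of the score is therefore constant, and equals $R^*_{G^+}(\tau)$ by Theorem 1.

For a domain $\eta$ of $G^+$, let $\eta^y$ be the domain of $G$ obtained by fixing the label argument of every shifted mechanism at $y$. By (1), $P_\eta$ and $P_{\eta^y}$ agree on $\{Y=y\}$.

If the law of $(U,Y)$ is constant over the domains of $G$, it is thus constant over those of $G^+$. So $U$ is invariant for $G^+$, and the score dominates it. The same observation gives

$$R_\eta(\phi;\tau)\le R_{\eta^0}(\phi;\tau)+R_{\eta^1}(\phi;\tau)$$

for every classifier, and hence $R^*_{G^+}(\tau)\le2R^*_G(\tau)$.

For sharpness, let $G$ be the graph of Example 1 without the edge $Y\to X_1$. Predicting $X_2$ has error $\epsilon/2$ in every domain of $G$. The minimax error for $G^+$ is $\epsilon/(1+\epsilon)$. The ratio is at least $2/(1+\epsilon)$, which tends to 2. □

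### A.5 PROOF FOR THEOREM 3

Sufficiency is Theorem 1. For necessity, call $P_\eta-P_{\eta'}$ a *move* if the two laws agree on one of the two classes. Suppose that a probability law $\tilde P$ equals some $P_\eta$ plus a linear combination of moves. By Lemma 1 and linearity, $(\pi(U),Y)$ has the same law under $\tilde P$ and $P_\eta$, for every invariant $U$. Thresholding $\pi(U)$ at $1/2$ is the best rule based on $U$ in domain $\eta$. So every rule based on $U$ has worst-case error at least the Bayes error of $\tilde P$.

Let $O$ be the unshifted feature that has all other observed variables as parents. Every shifted feature is then active. In each construction, $Y$ is a fair bit, $O\in\{0,1,*\}$, and unmentioned variables take a single value. We bound the minimax error using the classifier that predicts $O$ and tosses a coin when $O=*$.

Take a pair $i,j$ that violates Definition 2. If condition 1 holds, we may assume that $i$ is an ancestor of $j$ and $S_j\subsetneq S_i$. Then $i$ is aware, so no directed path from $i$ contains $Y$. If condition 1 fails, the pair is either adjacent or not. After relabeling, one of the following holds:

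- **(I)** $S_i\not\subseteq S_j$, and a shortest directed path from $i$ to $j$ exists and avoids $Y$.
- **(II)** $S_i$ and $S_j$ are incomparable, $i$ and $j$ are not adjacent, and $j$ is aware.

**Situation I.** Let the nodes of the path other than $j$ be bits, and let the unshifted ones copy their predecessor. Call these nodes the relay, and let $\gamma$ be the last one. It is the only relay node that is a parent of $j$. By letting the later shifted relay nodes copy too, a domain can set the whole relay to any binary function of a parent of $i$.

*Case 1: $j$ is aware.* Choose $s\in S_i\setminus S_j$, so $s\ne Y$. Let $s$ be an independent fair bit, and let $X_j$ be a bit. Put $O=*$ if $\gamma=0$ and $X_j=s$, and $O=Y$ otherwise. The mechanism of $j$ sees only $(\gamma,Y)$, so

$$P_\eta(O=*\mid Y=y)\le\tfrac12\sum_{b}\eta_j(b\mid\gamma=0,y)=\tfrac12.$$

The minimax error is at most $1/4$.

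For each $y$, set the relay to $1-s$, and change $X_j$ from 0 to 1 on $\{\gamma=0,Y=y\}$. This is a move. Add both moves to the domain in which the relay and $X_j$ are zero. In the resulting $\tilde P$, the relay is zero and $X_j=s$. So $X$ is independent of $Y$, and the Bayes error is $1/2$.

*Case 2: $j$ is blind.* Then $i$ is aware. Let $X_j$ be a bit. If $\gamma=1$, put $O=Y$. If $\gamma=0$, let $O$ copy $X_j$ or $Y$ with equal probability. Our classifier has error

$$\tfrac12P_\eta(\gamma=0,X_j\ne Y)\le\tfrac14\sum_y\eta_j(1-y\mid\gamma=0)=\tfrac14.$$

With the relay set to $1\{Y\ne y\}$, a change in the law of $X_j$ at $\gamma=0$ is a move. Adding such moves to a domain with zero relay gives $X_j$ any conditional law given $Y$, while the relay stays zero. We can thus reproduce the least favorable domain of Example 1 with $\epsilon=1/2$. Its Bayes error is $1/3$.

**Situation II.** Choose $s\in S_i\setminus S_j$ and $s'\in S_j\setminus S_i$, with $s'=Y$ if $i$ is blind. Let the distinct variables among $s,s',Y$ be independent fair bits. Let $X_i,X_j$ be bits, and put $D=X_i\oplus X_j$.

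Let $i$ use a mechanism $e(x_i\mid s)$, and change $X_j$ from 1 to 0 at one value of $(s',Y)$. This move adds $e(x_i\mid s)(-1)^{x_j}$ to the conditional weights of $(X_i,X_j)$ at that value. Subtracting two such moves, with mechanisms $e$ that differ at one value of $s$, gives $(-1)^{x_i+x_j}$ at a single value of $(s,s',Y)$. Starting from the domain in which $X_i,X_j$ are independent fair bits, we can therefore give $D$ any conditional law given $(s,s',Y)$. The bit $X_i$ remains fair and independent of $(s,s',Y,D)$.

We also use the inequality of Clauser et al. [1969]: functions $f,f'$ of one bit satisfy $f(b)\oplus f'(b')=bb'$ for at most three of the four pairs $(b,b')$. Indeed, the four equations sum to $0=1$ modulo 2. By averaging, the bound $3/4$ also holds for randomized mechanisms.

*Case 3: $i$ is aware.* Put $O=*$ if $D=ss'$, and $O=Y$ otherwise. Given $Y$, the event $D=ss'$ has probability at most $3/4$ in every domain. The minimax error is at most $3/8$. Under the law $\tilde P$ with $D=ss'$, the features are independent of $Y$, and the Bayes error is $1/2$.

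*Case 4: $i$ is blind.* If $s=0$, put $O=*$ when $D=0$, and $O=Y$ otherwise. If $s=1$, let $O$ copy $D$ or $Y$ with equal probability. Our classifier has error

$$\tfrac12P_\eta\big(D=s(1-Y)\big)\le\tfrac38.$$

Under $\tilde P$, let $D=0$ when $s=0$, and let $D=Y$ with probability $1/3$ in each class when $s=1$. The conditional Bayes errors are $1/2$ and, by Example 1, $1/3$. Their average is $5/12$.

The gaps in the four cases are at least $1/4$, $1/12$, $1/8$ and $1/24$. □

### A.6 PROOF FOR THEOREM 4

Suppose that no aware feature is active. After the deletion in Section 3.1, all shifted features are blind. By (1), the retained features are invariant, so they have one Bayes rule for all domains. Setting the aware features to constants does not change the error of this rule. It also makes the deleted features independent of $Y$ given the retained ones, so that the rule becomes Bayes among all classifiers. The rule is therefore minimax.

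Conversely, let an aware feature $i$ be active. There is then a directed path from $i$ to an unshifted child $O$ of $Y$. We may assume $\epsilon\le1/2$. Let $Y\in\{0,\dots,k-1\}$ have probabilities $\rho_0=\epsilon$ and $\rho_a=(1-\epsilon)/(k-1)$ for $a\ge1$.

Let the path nodes take values in $\{1,\dots,k-1\}$, and let all other features take a single value. Unshifted interior nodes copy their predecessor. Put $O=Y$ if $Y\ne0$, and let $O$ copy its predecessor if $Y=0$. Predicting $O$ has error $\epsilon$ in every domain.

For $a\ge1$, consider the domain in which $X_i=a$ and the other shifted path nodes copy their predecessor. These domains differ only in an aware mechanism. By Lemma 1, the posterior $\Pi$ of an invariant representation has the same law in all of them.

In domain $a$, the features have the same law given $Y=0$ as given $Y=a$. Hence $\Pi_0/\rho_0=\Pi_a/\rho_a$ almost surely. Since the law of $\Pi$ is common, this holds for all $a$ at once, so $\Pi=\rho$. In these domains, every rule based on the representation has error at least $1-\max_y\rho_y\ge1/2$. □
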